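# Progress Rates of the (1,λ)-Evolution Strategy on the Sphere: Sharp Finite-Dimensional Bounds and Uniqueness of the Optimal Step-Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auger and Hansen showed that, on the sphere function, the classical progress rate and the log-progress rate of the $(1,\lambda)$-ES approach the same parabola $c_{1,\lambda}\sigma^*-\sigma^{*2}/2$ as the dimension $d$ grows. We replace this limit by inequalities that hold for every $d\ge2$, every population size and every step-size. The contraction factors behind both rates lie between two members of an elementary family of curves, with dimension parameters $d-2$ and $d$. Neither parameter can be improved in a bound valid for all $\lambda\ge1$. For $d\ge3$ and $\lambda\ge2$, the maximal log-progress therefore lies between $c_{1,\lambda}^2/2$ and $d/(d-2)$ times this value, and we locate the optimal step-size within the same factor. For $\lambda\ge2$ and every $d\ge1$, we also prove that the optimal step-size is unique, and that the step-sizes giving almost sure linear convergence but divergence in mean form a nonempty interval.

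**Keywords:** Evolution Strategy, progress rate, convergence rate, optimal step-size

## 1. INTRODUCTION

Progress rates measure what an Evolution Strategy (ES) gains in one generation. Their basic model is the scale-invariant $(1,\lambda)$-ES on the sphere function, in which $X_{n+1}$ is the point of smallest norm among

$$X_n+s\|X_n\|N^i,\qquad i=1,\dots,\lambda. \tag{1}$$

The $N^i$ are independent standard Gaussian vectors in $\mathbb R^d$, drawn anew in each generation, and $\sigma^*=ds>0$ is the normalized step-size. The ratios $\|X_{n+1}\|/\|X_n\|$ are independent copies of $M(s)=\min_i\|e_1+sN^i\|$. We study three *contraction factors*,

$$\rho_0(s)=\exp\mathbb E\ln M(s),\qquad \rho_1(s)=\mathbb EM(s),\qquad \rho_2(s)=\big(\mathbb EM(s)^2\big)^{1/2}. \tag{2}$$

The first governs almost sure convergence and the second convergence in mean [3, 5]. The third gives the quality gain. The log-progress and the classical progress rate are

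$$\varphi^*_{\ln}=-d\ln\rho_0,\qquad \varphi^*=d(1-\rho_1). \tag{3}$$

Let $c=c_{1,\lambda}=-\mathbb E\min_iN^i_1$. Auger and Hansen [3, Theorem 1] showed that for fixed $\lambda$ and $\sigma^*$, both rates tend as $d\to\infty$ to the classical parabola [15]

$$c\,\sigma^*-\sigma^{*2}/2. \tag{4}$$

They also showed [3, Theorem 2] that $\max_{\sigma^*}\varphi^*_{\ln}/d$ bounds the expected log-progress per generation of every step-size adaptive $(1,\lambda)$-ES.

These results do not give the value of this maximum in a given dimension, and Eq. 4 can be far from the truth. For example, fix $d$ and let $\lambda$ grow. The maximum of the parabola tends to infinity, although $\varphi^*<d$.

Finite-dimensional corrections of the parabola are available as approximations [4, 14], and the limit theorem has been extended to recombination [10]. The closest rigorous result is due to Akimoto, Auger and Hansen [1]. They bound the difference between the quality gain and its asymptotic form, for weighted recombination on convex quadratic functions. Their setting is wider than ours, but their bound does not cover the log-progress, and it is small only under a condition linking $\lambda$ to the other parameters. Speed limits of order $(\ln\lambda)/d$ appear in [6, 9], and linear convergence of adaptive strategies is studied in [7, 17]. To our knowledge, no earlier result determines the optimal rate with a relative error that vanishes uniformly in $\lambda$, or shows that the optimal step-size is unique in finite dimension.

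We prove both. In particular, for all $d\ge3$ and $\lambda\ge2$,

$$\boxed{\ \frac{c_{1,\lambda}^2}{2}\ \le\ \max_{\sigma^*}\varphi^*_{\ln}\ \le\ \frac{d}{d-2}\,\frac{c_{1,\lambda}^2}{2}\ }$$

and the maximizer lies between $\sqrt{d(1-e^{-c^2/d})}$ and $d/(d-2)$ times this value.

Section 2 uses the case of one offspring to introduce a family of reference curves. Section 3 reduces the comparison with these curves to differential inequalities. Section 4 proves the bounds for all step-sizes. Section 5 determines the shape of the progress curves and locates their maxima and zeros. Section 6 treats adaptive step-sizes, and Section 7 concludes.

## 2. AN EXAMPLE WITH ONE OFFSPRING

Let $\lambda=1$, so that $c=0$. Then $\rho_2(s)=\sqrt{1+ds^2}$. The Laplacians of $\|x\|$ and $\ln\|x\|$ at $e_1$ are $d-1$ and $d-2$. Hence, as $s\to0$,

$$\rho_1(s)=1+\tfrac{d-1}{2}s^2+o(s^2),\qquad \rho_0(s)=1+\tfrac{d-2}{2}s^2+o(s^2).$$

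The three factors thus follow the single curve $\sqrt{1+ks^2}$, with $k=d$, $d-1$ and $d-2$.

We now extend this curve to $c\ge0$. For real $k>0$, let $\tau\in(0,1]$ be the unique solution of

$$\frac{(1-\tau)^2}{s^2}+k(\tau-1-\ln\tau)=c^2, \tag{5}$$

and define the *reference curves*

$$r_k(s)=\sqrt{\tau^2+ks^2\tau},\qquad r_0(s)=\max(1-cs,0). \tag{6}$$

For $c>0$, solving Eq. 5 for $s$ parametrizes the graph of $r_k$ by elementary functions of $\tau$. The population size enters only through $c$.

For integer $k$, the left side of Eq. 5 is twice the relative entropy of $N(\tau e_1,\tau s^2I_k)$ with respect to $N(e_1,s^2I_k)$, and $r_k^2$ is the second moment of the former law. Matching twice a relative entropy with a squared normal score is the idea behind the tail bounds in [8].

**LEMMA 1.** *Let $k,c>0$, and let $t_k>0$ solve $2t-\tanh t=c^2/k$. Put*

$$\alpha_k=\sqrt{(1-e^{-c^2/k})/k},\qquad \beta_k=\sqrt{2\sinh(2t_k)/k}.$$

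*Then $\min_s r_k(s)=r_k(\alpha_k)=e^{-c^2/(2k)}$ and $r_k(\beta_k)=1$.*

PROOF: With $v=ks^2$,

$$\frac{c^2}{k}+\ln r_k^2=\frac{(1-\tau)^2}{v}+\tau-1+\ln(\tau+v)\ \ge\ \frac{(1-\tau)^2}{v}+\frac{\tau^2}{\tau}-\frac1{\tau+v}\ \ge\ 0.$$

The last step is the Cauchy–Schwarz inequality. Eq. 5 is solved by $\tau=e^{-c^2/k}$ at $s=\alpha_k$, and by $\tau=e^{-2t_k}$ at $s=\beta_k$. Substitution in Eq. 6 gives the stated values. □

## 3. FROM PROGRESS RATES TO DIFFERENTIAL INEQUALITIES

### 3.1 A comparison principle

We use the variable $\theta=1/s$ and set $G_p(\theta)=\theta\rho_p(1/\theta)$ and $R_k(\theta)=\theta r_k(1/\theta)$. For a positive increasing function $G$, define

$$\mathcal E_k[G]=G'^2+\frac{kG'}{\theta G}. \tag{7}$$

For $k>0$, let $a_k(z)$ be the positive root of $a^2+ka/z=1$. The function $a_k$ is increasing and concave, because it is the inverse of $a\mapsto ka/(1-a^2)$ on $(0,1)$.

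**LEMMA 2.** *Let $k>0$. Let $G$ be positive, increasing and $C^1$ on $(0,\infty)$, with $G(\theta)-\theta\to-c$ as $\theta\to\infty$. If $\mathcal E_k[G]\le1$ everywhere, then $G\ge R_k$. If $\mathcal E_k[G]\ge1$ everywhere, then $G\le R_k$.*

PROOF: Differentiating Eq. 5 gives $(2\theta^2\tau+k)\tau'=2\theta\tau(1-\tau)$. This also holds for $c=0$, where $\tau=1$. From $R_k^2=\theta^2\tau^2+k\tau$ we get $R_kR_k'=\theta\tau$. Thus $\mathcal E_k[R_k]=1$, that is, $R_k'=a_k(\theta R_k)$.

Eq. 5 also gives $\theta(1-\tau)\le c$. Hence $\tau\to1$, $\theta(1-\tau)\to c$ and $R_k-\theta\to-c$.

If $\mathcal E_k[G]\le1$, then $G'\le a_k(\theta G)$. So $R_k-G$ increases wherever it is positive. Since it tends to zero at infinity, it is nowhere positive. The other case is symmetric. □

The next lemma shows that each $G_p$ has the required behavior at infinity.

**LEMMA 3.** *For fixed $d,\lambda\ge1$, we have $\sup_{s>0}\mathbb E\ln^2\big(M(s)/(1+s)\big)<\infty$. For $p=0,1,2$, we have $\rho_p(s)\to\infty$ as $s\to\infty$, and $\rho_p(s)=1-cs+o(s)$ as $s\to0$.*

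PROOF: Each $\|e_1+sN^i\|/(1+s)$ lies between $|1+sN_1^i|/(1+s)$ and $1+\|N^i\|$. The density of $(1+sN_1^i)/(1+s)$ on $[-1/4,1/4]$ is bounded uniformly in $s$. This proves the moment bound, and with it the limit as $s\to\infty$.

As $s\to0$, $s^{-1}\ln M(s)\to\min_iN_1^i$. On the event $\max_i\|N^i\|\le1/(2s)$, this quotient is dominated by $2\max_i\|N^i\|$. The complementary event contributes $o(1)$ to its expectation, by Cauchy–Schwarz and the Gaussian tail bound. This proves the expansion of $\rho_0$. The other two follow from $\mathbb EM^2=1-2cs+O(s^2)$ and $\rho_0\le\rho_1\le\rho_2$. □

### 3.2 Derivatives of the contraction factors

**Bessel ratios.** Let $n\ge1$ be an integer, let $v$ be uniform on the unit sphere of $\mathbb R^n$, and put $\Lambda_n(z)=\mathbb Ee^{zv_1}$. For $z>0$ define

$$A_n=\frac{\Lambda_n'}{\Lambda_n}=\frac{I_{n/2}}{I_{n/2-1}},\qquad B_n=\frac{A_n}{z},\qquad \zeta_n=zA_n,\qquad \eta_n=\frac{A_n'}{B_n}.$$

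We write $y=z^2$ throughout. The differential equation, recurrence and product formula for Bessel functions [13, Chapter 10] give

$$A_n'=1-A_n^2-(n-1)B_n,\qquad \frac1{B_n}=n+\zeta_{n+2},\qquad B_n=\sum_{i\ge1}\frac{2}{y+j_i^2}, \tag{8}$$

where the $j_i$ are the positive zeros of $J_{n/2-1}$. Also $A_n'>0$, since it is a variance. Consequently $0<A_n<1$, $B_n$ decreases strictly from $1/n$, $0<\eta_n<1$, and $\zeta_n$ is concave in $y$.

The next inequalities follow from the standard qualitative analysis of the Riccati equation in Eq. 8; see [16]. We include their proofs for completeness.

**LEMMA 4.** *With the index $n$ omitted:*

1. *$\eta$ is strictly decreasing.*
2. *If $n\ge3$, then $1-\eta<\zeta\eta$.*
3. *$B(1-\eta)\le1/(2n)$.*
4. *If $n=2$, then $\zeta$ is convex in $\ln z$.*

PROOF: Let $D=z\,d/dz$ and $\kappa=A^2(1+\eta)$. We have $D(1/B)=(1-\eta)/B$, $D\zeta=(1+\eta)\zeta$ and $\eta=1/B-\zeta-(n-1)$. Therefore

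$$D\eta=(1-\eta)/B-(1+\eta)\zeta=(1-\eta-\kappa)/B.$$

(1) At a zero of $D\eta$,

$$D^2\eta=(1-\eta)^2/B-(1+\eta)^2\zeta=-2\eta(1+\eta)\zeta<0.$$

Since $\eta(0+)=1>\eta$, the function $D\eta$ is negative at arbitrarily small $z$. It cannot then reach zero from below.

(2) The inequality $D\eta<0$ reads $\eta>(1-A^2)/(1+A^2)$. For $n\ge3$, Eq. 8 gives $1-A^2>2B$. Hence $\zeta\eta>2A^2/(1+A^2)>1-\eta$.

(3) By Eq. 8, $1/B$ is concave in $y$ and equals $n$ at zero. Thus $(1-\eta)/(2B)=y\,\partial_y(1/B)\le1/B-n$. It follows that $B(1-\eta)\le2B(1-nB)\le1/(2n)$.

(4) For $n=2$, Eq. 8 gives $D\zeta=z^2-\zeta^2$ and $\kappa=\zeta(1-A^2)$. Hence $D^2\zeta=2z^2(1-\kappa)$. Where $\kappa=1$, we have $\zeta=(1+\eta)/\eta>2$ and

$$D\kappa=2\eta+A^2D\eta=\eta(2-\zeta)<0.$$

Since $\kappa(0+)=0$, the function $\kappa$ never reaches $1$. □

**Quantiles.** From now on an omitted index means $n=d$. Let $q(\theta,u)$ be the $u$-quantile of $\|\theta e_1+N^1\|$, and let $U$ be the minimum of $\lambda$ independent uniform variables on $(0,1)$. Put

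$$Q=q(\theta,U),\qquad Z=\theta Q,\qquad Y=Z^2.$$

Then $Q$ has the law of $\min_i\|\theta e_1+N^i\|$. Its geometric, arithmetic and quadratic means are $G_0$, $G_1$ and $G_2$. Inside expectations, functions of $z$ are evaluated at $Z$.

**LEMMA 5.** *For $d,\lambda\ge1$, the variable $Q$ is strictly convex in $\theta$, and $\partial_\theta Q=A(Z)$. Moreover,*

$$G_0'=\theta G_0\,\mathbb EB,\qquad G_1'=\mathbb EA,\qquad \theta G_2G_2'=\mathbb E\zeta, \tag{9}$$

$$G_0''/G_0=\mathbb EA'+\theta^2\big(\mathbb E(A'B)-\operatorname{Var}B\big). \tag{10}$$

*Finally, $\mathbb E\zeta\ge\theta(\theta-c)$, with equality for $\lambda=1$.*

PROOF: Given that $\theta e_1+N^1$ has norm $r$, its first coordinate has mean $rA(\theta r)$. Let $F(\theta,r)$ be the distribution function of this norm. The divergence theorem on the ball of radius $r$ gives $\partial_\theta F=-A(\theta r)\,\partial_rF$. Differentiating $F(\theta,q)=u$ yields

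$$\partial_\theta Q=A(Z),\qquad \partial_\theta^2Q=A'(Z)\big(Q+\theta A(Z)\big)>0.$$

Thus $\partial_\theta\ln Q=\theta B$ and $\partial_\theta^2\ln Q=A'(1+\theta^2B)-\theta^2B^2$. As $A$, $A'$ and $B$ are bounded, we may differentiate under the expectation. This gives Eqs. 9 and 10.

Conditioning on all $\lambda$ norms shows that $\mathbb E\zeta/\theta$ is the expected first coordinate of the selected point. That coordinate is at least $\theta+\min_iN_1^i$, with equality for $\lambda=1$. □

### 3.3 The effect of selection

In this subsection $d\ge2$ and $k=d-2$. For $P>0$, the variable $Y_P=P\|\sqrt P\,e_1+N^1\|^2$ has density

$$f_P(y)\propto w(y)\,e^{-y/(2P)},\qquad w(y)=y^{k/2}\Lambda(\sqrt y).$$

We write $\mathbb E_P$ for expectations in which $Y_P$ replaces $Y$. The function

$$\Gamma=2\,\partial_y\ln w=k/y+B$$

is decreasing. So $f_P$ is log-concave, a fact due to Karlin [11], and hence so is its survival function $\bar F_P$. The density of $Y$ is $g=\lambda f_{\theta^2}\bar F_{\theta^2}^{\lambda-1}$. It therefore has the form

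$$g=we^{-V},\qquad V\text{ convex and increasing},\qquad g'=(\Gamma/2-V')\,g. \tag{11}$$

This form is the same for every $\lambda$, which is why our bounds are uniform in the population size. We use it in two ways. The first is the cut criterion of Karlin and Novikoff [12], applied to relatively log-concave laws as in [18].

**LEMMA 6.** *Let $h$ be continuous and strictly monotone on $(0,\infty)$, with $\mathbb Eh(Y)=\mathbb Eh(Y_P)$. If $\Psi$ is convex and the expectations are finite, then $\mathbb E\Psi(h(Y))\le\mathbb E\Psi(h(Y_P))$.*

PROOF: Assume $g\ne f_P$. Since $\ln(g/f_P)$ is concave, $\{g>f_P\}$ is an interval $(y_1,y_2)$. If $y_1=0$ or $y_2=\infty$, the two laws are strictly stochastically ordered, contrary to the assumption on $h$.

Let $\ell$ be the affine function that agrees with $\Psi$ at $h(y_1)$ and $h(y_2)$. Then $(\Psi(h)-\ell(h))(f_P-g)\ge0$. Integration gives the claim. □

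The second use is an integration by parts in the manner of Stein's identity.

**LEMMA 7.** *If $d\ge3$, then $\mathbb E_P\Gamma=1/P$ and $\operatorname{Var}B<\mathbb E(A'B)$.*

PROOF: Here $g$ vanishes at $0$ and at infinity, and $\Gamma g$ is integrable. Integrating Eq. 11 gives $\mathbb E\Gamma=2\,\mathbb EV'$. For $g=f_P$ this is the first claim.

Integrating Eq. 11 against $B$ gives

$$-2\,\mathbb E\,\partial_yB=\operatorname{Var}B+k\operatorname{Cov}(B,1/Y)-2\operatorname{Cov}(B,V')\ \ge\ \operatorname{Var}B,$$

because $B$ and $1/y$ decrease while $V'$ is nondecreasing. By Lemma 4(2),

$$-2\,\partial_yB=B(1-\eta)/y<B\zeta\eta/y=A'B.\qquad\square$$

## 4. PROGRESS BOUNDS IN FINITE DIMENSION

We need one estimate for the law without selection. Let $L(P)=\mathbb E\ln\|\sqrt P\,e_1+N^1\|^2$. The squared norm is a chi-square variable with $d+2J$ degrees of freedom, where $J$ is Poisson with mean $P/2$. Hence $L(P)=\ln2+\mathbb E\psi(d/2+J)$, with $\psi$ the digamma function. For every $d\ge1$ this gives

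$$L'(P)=\mathbb E\,\frac1{d+2J}>0. \tag{12}$$

**LEMMA 8.** *Let $d\ge3$, $k=d-2$, $S>k+1$ and $P=(S+1)(S-k)/S$. Then*

$$P\,e^{L(P)}\le(S+1)(S+1-k).$$

PROOF: Put $x=S-k>1$, $m=P+k=S+x/S$ and $K=\ln\big(S(x+1)/x\big)$. The claim is $L(P)\le K$. As $S\to\infty$, both sides equal $\ln P+o(1)$; for $L$ this is Lemma 3 with $\lambda=1$. It therefore suffices to prove $L'(P)\,\partial_SP\ge\partial_SK$ for all $S>k+1$, where

$$\partial_SP=1+\frac k{S^2},\qquad \partial_SK=\frac{x^2-k}{Sx(x+1)}.$$

This is clear if $x^2\le k$. Otherwise,

$$\frac{\partial_SP}{\partial_SK}-m=\frac{2k}S+\frac{k(2x+k+2)}{x^2-k}\ge\frac{2k}S+\frac{2k}{x-1}\ge\frac{8k}{S+x-1}\ge\frac{8k}{2m-3}. \tag{13}$$

The last step is equivalent to $k+2x/S\ge2$. This is obvious for $k\ge2$, and it follows from $x>1$ for $k=1$.

We bound $L'$ by Gaussian quadrature. For every polynomial $\pi$, Eq. 12 gives

$$L'(P)\ge\mathbb E\big(2\pi(J)-(d+2J)\pi(J)^2\big).$$

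In the orthonormal Charlier polynomials of degree $0,1,2$, the quadratic form $\mathbb E\big((d+2J)\pi(J)^2\big)$ has a positive definite tridiagonal matrix. Its diagonal entries are $m+2$, $m+4$, $m+6$, and its squared off-diagonal entries are $2P$ and $4P$. The maximum over $\pi$ of degree at most two is the first diagonal entry of the inverse matrix. Hence

$$
\begin{aligned}
\frac1{L'(P)}-m&\le 2-\cfrac{2P}{m+4-\cfrac{4P}{m+6}}=\frac{2(km+10k+24)}{m^2+6m+24+4k}\\
&\le\frac{2k(m+34)}{m^2+6m+28}\le\frac{8k}{2m-3}.
\end{aligned}
$$

The last step is $2m^2-41m+214\ge0$, which holds because the discriminant is $-31$. Comparison with Eq. 13 finishes the proof. □

**PROPOSITION 1.** *Let $\lambda\ge1$. For $d\ge2$, we have $\mathcal E_d[G_2]\ge1$ and $\mathcal E_{d-1}[G_1]\le1$. For $d\ge3$, we have $\mathcal E_{d-2}[G_0]\le1$.*

PROOF: *Quadratic mean.* Choose $P$ such that $\mathbb EY_P=P(P+d)$ equals $\mathbb EY=\theta^2G_2^2$. Since $\zeta$ is concave in $y$, Lemmas 6 and 5 give $\mathbb E\zeta\ge\mathbb E_P\zeta=P$. By Eq. 9,

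$$\mathcal E_d[G_2]=\frac{(\mathbb E\zeta)^2+d\,\mathbb E\zeta}{P(P+d)}\ge1.$$

*Arithmetic mean.* Eq. 8 and $A'>0$ give $A\le a_{d-1}$, a bound of the type introduced by Amos [2]. By Jensen's inequality, $G_1'=\mathbb EA\le a_{d-1}(\theta G_1)$, which is the claim.

*Geometric mean.* Let $k=d-2\ge1$ and $b=\mathbb EB<1/d$. By Eq. 9,

$$\mathcal E_k[G_0]=b^2\exp(\mathbb E\ln Y)+kb. \tag{14}$$

The recurrence in Eq. 8 gives $\Gamma=(k+\zeta_d)/y=1/\zeta_k$. By Lemma 4(1) with $n=k$, $\ln\zeta_k$ is concave in $\ln y$. So $\Gamma$ is a decreasing convex function of $\ln y$, and therefore $\ln y$ is a convex function of $\Gamma$.

Put $P=1/\mathbb E\Gamma$. By Lemma 7 we may apply Lemma 6 with $h=\Gamma$, which gives

$$\exp(\mathbb E\ln Y)\le\exp(\mathbb E\ln Y_P)=Pe^{L(P)}. \tag{15}$$

Next, $A'>0$ means $yB^2<1-(k+1)B$. Hence

$$\Gamma\ge\chi(B),\qquad \chi(t)=t+\frac{kt^2}{1-(k+1)t}=\frac{t(1-t)}{1-(k+1)t}.$$

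The function $\chi$ is convex on $(0,1/d)$. With $S=1/b-1>k+1$, Jensen's inequality gives

$$P\le1/\chi(b)=(S+1)(S-k)/S.$$

The right side of Eq. 15 increases with $P$. Lemma 8 therefore bounds it by $(S+1)(S+1-k)=(1-kb)/b^2$. Substituting in Eq. 14 gives $\mathcal E_k[G_0]\le1$. □

**THEOREM 1.** *For all $d\ge2$, $\lambda\ge1$ and $s>0$,*

$$\boxed{\ r_{d-2}(s)\le\rho_0(s)<\rho_1(s)<\rho_2(s)\le r_d(s),\qquad r_{d-1}(s)\le\rho_1(s).\ }$$

*In particular, with $s=\sigma^*/d$,*

$$-d\ln r_d\le\varphi^*_{\ln}\le-d\ln r_{d-2},\qquad d(1-r_d)\le\varphi^*\le d(1-r_{d-1}).$$

*In a statement valid for all $\lambda\ge1$, the indices $d-2$ and $d-1$ cannot be increased, and the index $d$ in the bound on $\rho_2$ cannot be decreased.*

PROOF: The strict inequalities are Jensen's inequality. Proposition 1 with Lemmas 2 and 3 gives the remaining bounds, except $r_0\le\rho_0$ for $d=2$.

For $d=2$, choose $P$ with $\mathbb E\ln Y_P=\mathbb E\ln Y$. This is possible because $\ln P+L(P)$ ranges over $\mathbb R$. Lemmas 4(4), 5 and 6 give

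$$\theta(\theta-c)\le\mathbb E\zeta\le\mathbb E_P\zeta=P.$$

Since $\ln\|x\|$ is subharmonic in the plane, $L(P)\ge\ln P$. Thus $\theta^2G_0^2=Pe^{L(P)}\ge P^2$, and so $G_0\ge\theta-c$. As $G_0>0$, this is the missing bound.

For $\lambda=1$ we have $r_k=\sqrt{1+ks^2}$. The optimality of the indices then follows from Section 2. □

Theorem 1 contains the asymptotic estimate of [3], now with a remainder whose dependence on $\lambda$ is explicit.

**COROLLARY 1.** *There is an absolute constant $C$ such that, for $d\ge2$, $\lambda\ge1$ and $c\sigma^*\le d/2$, both $\varphi^*$ and $\varphi^*_{\ln}$ differ from Eq. 4 by at most $C\sigma^{*2}(1+c^2+\sigma^{*2})/d$.*

PROOF: Let $k>0$ and $\delta=1-\tau$. Eq. 5 gives $\delta\le cs\le1/2$. If $c>0$, then $\tau-1-\ln\tau\le\delta^2/(2\tau)$ gives $cs-\delta\le ks^2\delta/(4\tau)$. Hence $0\le\tau^2-(1-cs)^2\le ks^2\delta/2$. It follows that

$$(1-cs)^2+ks^2(1-cs)\le r_k^2\le(1-cs)^2+ks^2,$$

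and this also holds for $c=0$ or $k=0$. By Theorem 1, $\Delta=\rho_p^2-1$ satisfies

$$\Delta\ge-\tfrac34,\qquad|\Delta|\le2cs+ds^2,\qquad|\Delta+2cs-ds^2|\le(c^2+2)s^2+dcs^3.$$

On this range, both $\rho_p-1$ and $\ln\rho_p$ equal $\Delta/2+O(\Delta^2)$ with an absolute constant. Multiply by $-d$ and substitute $s=\sigma^*/d$. □

The remainder is written as $O(\sigma^{*3}/d)$ in [3], but a term of order $\sigma^{*2}/d$ is needed when $\sigma^*\to0$. Indeed, $\varphi^*_{\ln}-\varphi^*=d\,\mathbb E(M-1-\ln M)$, and Fatou's lemma gives

$$\liminf_{\sigma^*\to0}\frac{\varphi^*_{\ln}-\varphi^*}{\sigma^{*2}}\ge\frac{\mathbb E\big((\min_iN_1^i)^2\big)}{2d}.$$

## 5. OPTIMAL STEP-SIZE AND EVOLUTION WINDOW

The parabola has a single maximum and is positive on an interval, the evolution window. We show that the exact progress curves share these properties in every dimension.

**THEOREM 2.** *Let $d\ge1$ and $\lambda\ge2$.*

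1. *The factors $\rho_1$ and $\rho_2$ are strictly convex in $s$. If $d\ge3$, so is $\rho_0$.*
2. *For $p=0,1,2$, the factor $\rho_p$ decreases strictly up to a unique minimizer $s_p$ and increases strictly afterwards. The equation $\rho_p(s)=1$ has exactly one positive solution $\bar s_p$.*
3. *We have $s_2<s_1<s_0<1/\sqrt d$ and $\bar s_2<\bar s_1<\bar s_0$. The optimal step-size $s_0$ increases strictly with $\lambda$.*

PROOF: (1) By Lemma 5, $Q$ is positive and strictly convex in $\theta$. Hence $G_1$ is strictly convex, and so is $G_2$ by Minkowski's inequality. For $d\ge3$, Eq. 10 and Lemma 7 give $G_0''>0$. The transformation $G\mapsto sG(1/s)$ preserves strict convexity.

(2) Put

$$W=\theta\,\partial_\theta\ln Q=\theta^2B(Z),\qquad \omega_p=\frac{\theta G_p'}{G_p}=\frac{\mathbb E(Q^pW)}{\mathbb E(Q^p)}.$$

The derivative of $\ln\rho_p$ with respect to $\ln\theta$ is $\omega_p-1$. By Lemma 3, it suffices to show that $\omega_p-1$ is negative before a unique zero and positive after it. In the strictly convex cases this follows from Lemma 3.

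It remains to treat $p=0$ with $d\in\{1,2\}$. Lemma 5 gives

$$\theta\,\partial_\theta W=W\big(1+\eta-\theta^2B(1-\eta)\big).$$

By Lemma 4(3), $\omega_0$ increases strictly for $\theta^2\le2d$. Also $\omega_0<\theta^2/d$. So we only have to prove that $\omega_0>1$ whenever $P:=\theta^2\ge2d$. Since $B$ decreases strictly, $\omega_0$ increases strictly with $\lambda$. It is therefore enough to check this for $\lambda=1$ or for $\lambda=2$.

For $d=1$ take $\lambda=1$. By Eq. 12, for $P\ge2$,

$$\omega_0=PL'(P)=\mathbb E\frac{2J}{2J-1}=1+e^{-P/2}\Big(-1+\sum_{j\ge1}\frac{(P/2)^j}{j!\,(2j-1)}\Big)>1.$$

For $d=2$ take $\lambda=2$. Then $g=2f_P\bar F_P$ and $V'=1/(2P)+f_P/\bar F_P$, where

$$f_P(y)=\frac1{2P}\,e^{-P/2-y/(2P)}I_0(\sqrt y).$$

Integrating Eq. 11, with the boundary term $g(0)=2f_P(0)$, gives $\mathbb EB=1/P+4\int f_P^2-4f_P(0)$. Weber's integral [13, §10.43] states that

$$\int_0^\infty e^{-y/P}I_0(\sqrt y)^2\,dy=Pe^{P/2}I_0(P/2).$$

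Therefore

$$\omega_0=P\,\mathbb EB=1+e^{-P/2}\big(I_0(P/2)-2\big).$$

This exceeds $1$ for $P\ge4$, because $I_0(t)>1+t^2/4$ for $t>0$.

(3) At fixed $\theta$, $W$ is a strictly decreasing function of $Q$. Hence $\omega_2<\omega_1<\omega_0<\theta^2/d$. Since $\omega_p-1$ has the sign of $\theta-1/s_p$, we obtain $s_2<s_1<s_0<1/\sqrt d$. In the same way, $s_0$ increases strictly with $\lambda$ because $\omega_0$ does. The order of the $\bar s_p$ follows from $\rho_0<\rho_1<\rho_2$. □

Auger and Hansen observed by simulation that almost sure convergence can coexist with divergence in mean. Theorem 2 says exactly where this happens. Recall that, from a fixed $X_0\ne0$, we have $\mathbb E\|X_n\|=\rho_1^n\|X_0\|$ and $\|X_n\|^{1/n}\to\rho_0$ almost surely.

**COROLLARY 2.** *For every $d\ge1$ and $\lambda\ge2$, the algorithm of Eq. 1 diverges in mean and converges linearly almost surely if and only if $s$ lies in the nonempty interval $(\bar s_1,\bar s_0)$.*

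We can now locate the maxima and zeros, using $\alpha_k$ and $\beta_k$ from Lemma 1.

**THEOREM 3.** *For all $d\ge3$ and $\lambda\ge2$,*

$$\frac{c^2}2\le\max_{\sigma^*}\varphi^*_{\ln}\le\frac d{d-2}\,\frac{c^2}2, \tag{16}$$

$$d\big(1-e^{-c^2/(2d)}\big)\le\max_{\sigma^*}\varphi^*\le d\big(1-e^{-c^2/(2(d-1))}\big), \tag{17}$$

$$\alpha_d\le s_2<s_1<s_0\le\alpha_{d-2}\le\frac d{d-2}\,\alpha_d, \tag{18}$$

$$\beta_d\le\bar s_2<\bar s_1<\bar s_0\le\beta_{d-2}. \tag{19}$$

PROOF: Eqs. 16, 17 and 19 follow from Theorems 1 and 2 and Lemma 1.

At $\theta=1/s_p$ we have $G_p'=G_p/\theta$, so $\mathcal E_k[G_p]=\rho_p(s_p)^2+ks_p^2$. Proposition 1, Theorem 1 and Lemma 1 then give

$$ds_2^2\ge1-\rho_2(s_2)^2\ge1-e^{-c^2/d},$$

$$(d-2)s_0^2\le1-\rho_0(s_0)^2\le1-e^{-c^2/(d-2)}.$$

The last inequality of Eq. 18 holds because $(1-e^{-t})/t$ decreases. □

The lower bound in Eq. 16 is also asymptotically exact when $d$ is fixed and $\lambda\to\infty$. Near the origin, the density of $e_1+sN^1$ is bounded uniformly in $s$. Hence $\mathbb P(M\le r)\le C_d\lambda r^d$ for some $C_d\ge1$. This gives $\varphi^*_{\ln}\le\ln(C_d\lambda)+1$, while $c^2/2\sim\ln\lambda$.

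## 6. RELEVANCE FOR ADAPTIVE STEP-SIZES

Consider now a process adapted to a filtration $(\mathcal F_n)$, with $X_0\ne0$ and

$$X_{n+1}\in\{X_n+\sigma_nN_n^i:\ 1\le i\le\lambda\}. \tag{20}$$

Here $\sigma_n>0$ is $\mathcal F_n$-measurable. The $N_n^i$ are independent standard Gaussian vectors that are $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. This covers every step-size rule and every fitness function with its optimum placed at the origin.

The comparison of such a process with the scale-invariant algorithm is that of [3, Theorem 2]. Our results make the bound explicit and show what a rule must do to attain it.

**THEOREM 4.** *Let $d\ge1$ and $\lambda\ge2$. Almost surely,*

$$\limsup_{n\to\infty}\frac1n\ln\frac{\|X_0\|}{\|X_n\|}\le-\ln\rho_0(s_0).$$

*For $d\ge3$, the right side lies between $c^2/(2d)$ and $c^2/(2(d-2))$. Almost surely on the event that $\frac1n\ln(\|X_0\|/\|X_n\|)$ converges to $-\ln\rho_0(s_0)$, we have for every $\varepsilon>0$*

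$$\frac1n\,\#\Big\{j<n:\ \Big|\frac{\sigma_j}{\|X_j\|}-s_0\Big|\ge\varepsilon\Big\}\to0.$$

PROOF: Almost surely no $X_j$ is zero. Put $u_j=\sigma_j/\|X_j\|$ and $M_j=\min_i\|X_j+\sigma_jN_j^i\|/\|X_j\|$. Given $\mathcal F_j$, the variable $M_j$ has the law of $M(u_j)$.

By Lemma 3, the martingale differences $\ln M_j-\ln\rho_0(u_j)$ have uniformly bounded variances. Their averages therefore tend to zero almost surely. Since $\|X_{j+1}\|\ge M_j\|X_j\|$,

$$\frac1n\ln\frac{\|X_0\|}{\|X_n\|}\le-\ln\rho_0(s_0)-\frac1n\sum_{j<n}\ln\frac{\rho_0(u_j)}{\rho_0(s_0)}+o(1).$$

By Theorem 2, every term of the sum is nonnegative, and the terms with $|u_j-s_0|\ge\varepsilon$ are bounded away from zero. This proves the first and last claims. The explicit bounds are Eq. 16. □

## 7. SUMMARY AND CONCLUSION

For $d\ge2$, the contraction factors of the scale-invariant $(1,\lambda)$-ES on the sphere lie between the curves $r_{d-2}$ and $r_d$, for all population sizes and step-sizes. In this sense, convergence in mean and almost sure convergence differ by at most two dimensions. For $\lambda\ge2$ and every dimension, each progress curve has one maximum and one positive zero.

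We end with three remarks.

- For $d\ge3$, the classical optimal value $c_{1,\lambda}^2/2$ is correct for the log-progress up to the factor $d/(d-2)$, for every $\lambda$. For the classical progress rate it must be replaced by Eq. 17. This supports the preference for $\varphi^*_{\ln}$ expressed in [3].
- The classical optimal step-size $\sigma^*=c_{1,\lambda}$ is not uniformly valid. For $d\ge3$, the value $\sqrt{d(1-e^{-c^2/d})}$ is correct up to the factor $d/(d-2)$. The optimum for almost sure convergence is always strictly larger than the optimum for convergence in mean.
- Our proofs use isotropic Gaussian mutations and the selection of a single offspring. They do not cover recombination or elitist selection. For $d\le2$ we have proved that $\rho_0$ is unimodal, but not that it is convex.
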